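# Polynomial-time regret bounds for an XNOR-net++ layer: a quadratic law under LWE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exponential weights learn a binarized model at a cost of $\log 2$ per weight, whatever the precision of the inputs, but they sum over exponentially many models. We determine the cost for a polynomial-time learner, for a layer with $n$ binary weights, known scaling factors, a linear read-out and a fixed number of classes. There are two main results. (1) A randomized polynomial-time forecaster has cross-entropy regret $O(n^2)$ on every sequence, independently of the horizon and of the size and precision of the inputs. (2) If Learning With Errors (LWE) is hard for subexponential moduli, no polynomial-time learner has regret or mistake bound $O(n^{2-\varepsilon})$, even for one filter, binary activations and noiseless labels. For bounded inputs and horizon $n^{1+\mu}$, $\mu>0$, we prove a regret lower bound of order $n\log n/\log\log n$ if LWE requires subexponential time. In that regime, treating the weights as real numbers is optimal up to a factor $\log\log n$. Under the assumption of (2), the nearly quadratic oracle complexity known for polynomial-time convex minimization with an integral minimizer is also essentially optimal.

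## 1 Introduction

XNOR-nets [2] replace real convolutions by bitwise ones, and XNOR-nets++ [3] recover some of the lost accuracy with scaling factors. These networks are cheap to evaluate, but they are usually trained through real-valued latent weights. Chee and Loustau [1] propose to learn a distribution over the binary weights directly, by exponential weighting, with the aim of making training lighter as well. Their regret bound charges $\log 2$ for each binary weight. The same price appears in the halving algorithm [4], and weighted majority also drives the recent mistake bounds for sign networks in [5]. These analyses do not bound the running time by a polynomial. This leaves open whether an efficient training procedure can benefit from the weights having only one bit.

For deep networks, efficient learning is already ruled out under cryptographic assumptions (see for instance [14]). The question is therefore about a single layer, whose loss is convex in the weights. The standard efficient methods ignore that the weights are binary. With $n$ weights and integer inputs of size at most $B$, cutting planes make $O(n\log(nB))$ mistakes on noiseless data [6]. A Bayesian mixture over real weights has regret $O(n\log(nBT))$ after $T$ rounds [7, 8]. Both bounds grow with the precision of the inputs, while the ideal bound $n\log 2$ does not.

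Lattice reduction can remove this dependence in exact optimization, an idea due to Grötschel, Lovász and Schrijver [9]. Jiang [10] finds a minimizer in $\{\pm1\}^n$ of a convex function with $O(n^2\log\log n/\log n)$ separation calls in polynomial time, and with $O(n\log n)$ calls in exponential time. This is the closest earlier work. It yields a mistake bound for noiseless data. It does not yield a regret bound, since it discards candidates for good and a comparator that is poor now may be the best one later. We know of no lower bound that explains the gap between its two versions.

Existing hardness results concern other questions. Finding a consistent binary perceptron is NP-hard [11], and its algorithmic thresholds on random data have long been studied [12, 13], recently through lattice assumptions [18]. These results do not constrain a learner that may predict in any way it likes. Agnostic learning of halfspaces is hard for the $0$–$1$ loss [15], but here the loss is convex or the labels are noiseless. Computational gaps for mistake bounds are known for specially constructed classes [16, 17].

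We prove bounds that match in the exponent. On the algorithmic side, any $\gamma$-approximation of the shortest vector problem gives regret $O(n\log(n\gamma T))$ against binary weights on arbitrary sequences, for a fixed number of classes (Theorem 3.1). In the other direction, a learner with regret much smaller than $nb/\log n$ on inputs of about $b$ bits breaks LWE with modulus $2^b$ (Theorem 3.3). For one filter, the consequences are as follows. Here $\mu>0$ is fixed, and Assumptions A and B are the two forms of LWE stated in Section 2.2.

| Inputs and horizon | Unlimited time | Polynomial time, upper bound | Polynomial time, lower bound |
|---|---|---|---|
| any rational inputs, any $T$ | $n\log2$ | $O(n^2)$, new | $n^{2-\varepsilon}$ under A |
| $n^\mu$-bit integers, $\mu<1$, $T\le n^2$ | $n\log 2$ | $O(n^{1+\mu})$ [8] | $n^{1+\mu-\varepsilon}$ under A |
| inputs in $[-1,1]^n$, $T\le n^{1+\mu}$ | $n\log 2$ | $O(n\log n)$ [8] | $\Omega(n\log n/\log\log n)$ under B |

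All three lower bounds are new. Under these assumptions, binary weights give an efficient learner almost no advantage over real weights until the inputs have about $n$ bits. Beyond that point, the cost stays at about $n$ per weight.

The quadratic threshold echoes the $n^2$ bits at which lattice reduction solves random subset sums [19, 20]. Our reduction builds on the use of knapsacks as pseudorandom generators [21]. Our algorithm combines the dimension reduction of [9, 10] with the continuous mixture of [7, 8] and with restarts in the manner of [29].

## 2 Context and notations

### 2.1 The binary layer

An XNOR-net++ layer convolves binary filters with binary activations and multiplies the result entrywise by scaling factors. We follow it by a fixed linear read-out and a softmax over $K$ classes. Let $\mathbf w$ collect the $n$ filter weights. Once the scaling factors are fixed, the input of round $t$ determines affine functions $z_{t,1},\dots,z_{t,K}$ of $\mathbf w$, and the model predicts

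$$p_t(y\mid\mathbf w)=\frac{e^{z_{t,y}(\mathbf w)}}{\sum_{c=1}^K e^{z_{t,c}(\mathbf w)}}.\tag{1}$$

This is log-concave in $\mathbf w\in\mathbb R^n$. Our upper bounds hold for arbitrary affine logits with rational coefficients, and for comparators in $\mathcal W_R=\mathbb Z^n\cap[-R,R]^n$. The case $R=1$ contains binary and ternary weights.

Our lower bounds use one filter $\mathbf w\in\{\pm1\}^n$, applied to $m$ disjoint patches $x^{(i)}\in\{\pm1\}^n$ with scaling factors $\beta_i$, and then summed. With labels $y\in\{\pm1\}$, this gives

$$p(y\mid \mathbf w)=\frac1{1+e^{-y\langle\mathbf w,x\rangle}},\qquad x=\sum_{i=1}^m\beta_ix^{(i)}.\tag{2}$$

We call $x$ the input, and we put $\mathcal X_B=(2\mathbb Z)^n\cap[-B,B]^n$. If $\beta=(1,1,2,4,\dots,2^{m-2})$, then $x$ ranges over all of $\mathcal X_{2^{m-1}}$. If all $\beta_i=1$ and $m$ is even, it ranges over all of $\mathcal X_m$. Dividing the scaling factors by $B$ gives inputs in $[-1,1]^n$.

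### 2.2 Lattice problems

A *$\gamma$-SVP oracle* receives a rational positive definite $k\times k$ matrix $H$, with $k\le n$. It returns a nonzero $v\in\mathbb Z^k$ that minimizes $(v^\top Hv)^{1/2}$ up to a factor $\gamma$. The LLL algorithm [22] achieves $\gamma=2^{n/2}$ in polynomial time. For $2\le h\le n$, block reduction [23, 24] achieves $\gamma=h^{O(n/h)}$ in time $2^{O(h)}$ times a polynomial.

Let $q=2^b$. Let $\chi$ be a centred Gaussian of width $\kappa$, rounded to the integers and truncated to $[-\kappa^2,\kappa^2]$. The problem $\mathrm{LWE}(\kappa,b)$ is to distinguish two distributions of a pair $(A,u)$, where $A$ is uniform in $\{0,\dots,q-1\}^{\kappa\times\kappa}$.

- In the *planted* case, $u=As+\xi \bmod q$, where $s,\xi\in\mathbb Z^\kappa$ have independent entries of law $\chi$.
- In the *null* case, $u$ is uniform in $\{0,\dots,q-1\}^\kappa$ and independent of $A$.

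We use two standard assumptions.

**Assumption A** (subexponential modulus). For every $\varepsilon\in(0,1)$, no randomized polynomial-time algorithm solves $\mathrm{LWE}(\kappa,\lfloor\kappa^{1-\varepsilon}\rfloor)$ with advantage $1/2$ for all large $\kappa$.

**Assumption B** (subexponential time). There is $\varepsilon\in(0,1)$ such that, for large $\kappa$ and $2\log_2\kappa\le b\le\kappa^\varepsilon$, no circuit of size $2^{\kappa^\varepsilon}$ solves $\mathrm{LWE}(\kappa,b)$ with advantage $2^{-\kappa^\varepsilon}$.

Both are supported by quantum reductions from worst-case lattice problems with approximation factor $2^b\,\mathrm{poly}(\kappa)$ [25, 26, 27].

### 2.3 Supervised online learning

At round $t\le T$, the learner sees the logits, outputs a probability vector $\hat p_t$, and then sees $y_t$. Its regret against a class $\mathcal W$ is

$$\mathrm{Reg}_T(\mathcal W)=\sum_{t=1}^T\log\frac1{\hat p_t(y_t)}-\min_{\mathbf w\in\mathcal W}\sum_{t=1}^T\log\frac1{p_t(y_t\mid\mathbf w)}.$$

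In the noiseless setting, $y_t=\operatorname{sign}\langle\mathbf w,x_t\rangle$ for some $\mathbf w\in\mathcal W$, with $\operatorname{sign}0=1$. The learner then guesses labels and we count its mistakes.

A learner *achieves* a bound if, on every fixed sequence, it meets that bound with probability at least $2/3$. It may know $T$. Polynomial time means polynomial in $n$, $T$ and the bit length of the inputs. Without a time limit, the uniform mixture over $\{\pm1\}^n$ has regret at most $n\log2$, and halving makes at most $n$ mistakes.

A *flat* is an affine subspace $F\subset\mathbb R^n$ spanned by its integer points. If $\dim F=k$, we choose affine coordinates $z\in\mathbb R^k$ in which these points form $\mathbb Z^k$. We write $\int_F$ for the Lebesgue integral in such coordinates, which does not depend on their choice. For $k=0$ it is evaluation at the point. The *half-width* of an ellipsoid $E$ with centre $c$ in direction $v$ is $\|v\|_E=\max_{z\in E}\langle v,z-c\rangle$. It is a Euclidean norm of $v$.

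Our base forecaster is a continuous Gibbs mixture on a flat that shrinks over time. It uses the functions

$$f_t(\mathbf w)=e^{-\|\mathbf w\|^2/R^2}\prod_{i\le t}p_i(y_i\mid\mathbf w).$$

---

**Algorithm 1** Gibbs mixture on a flat

**init.** $F=\mathbb R^n$ and $P_0=1$.

**for** $t=1,\dots,T$:

1. Output a probability vector $g_t$ such that, for every $y$,
$$g_t(y)\ge\max\left\{e^{-4/T}\,\frac{\int_F f_{t-1}\,p_t(y\mid\cdot)}{\int_Ff_{t-1}},\ \frac1{2KT}\right\}.\tag{3}$$
2. Observe $y_t$. Set $P_t=P_{t-1}g_t(y_t)$ and $\theta_t=e^{-n}P_t/T$.
3. Certify either that $\max_Ff_t<\theta_t$ or that $\max_Ff_t\ge\theta_t/e$. In the first case **halt**, and forecast uniformly from now on.
4. If $\dim F=0$, end the round. Otherwise compute an ellipsoid $E\subset F$ that contains $\{f_t\ge\theta_te^{-2}\}\cap F$, and that lies inside this set when shrunk by $2n^2$ about its centre $c$.
5. Call the oracle on $\|\cdot\|_E$ and divide its answer by the gcd of its entries, obtaining $v$. If $\|v\|_E\ge1/2$, end the round. Otherwise replace $F$ by $\{z\in F:\langle v,z\rangle=j\}$, where $j$ is an integer nearest to $\langle v,c\rangle$, and return to step 3.

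---

The final forecaster starts a fresh copy of Algorithm 1 after each round $\tau=0,\dots,T-1$. All copies use the same parameter $T$. Let $g_t^{\tau}$ be the forecasts of copy $\tau$, and let $P_t^\tau=\prod_{\tau<i\le t}g^\tau_i(y_i)$. With $Z_0=1$, define

$$Z_t=\frac1T\sum_{\tau<t}Z_\tau P_t^\tau,\qquad \hat p_t(y)\ \propto\ \sum_{\tau<t}Z_\tau P^\tau_{t-1}\,g_t^\tau(y).\tag{4}$$

## 3 Regret bounds in polynomial time

Section 3.1 gives the upper bounds for the general model (1). Section 3.2 gives the lower bounds for the single filter (2).

### 3.1 A regret bound that does not depend on the inputs

**Theorem 3.1.** *Let $n,K,T\ge2$, let $R\ge1$ be an integer, and let $\delta\in(0,1)$. Given a $\gamma$-SVP oracle, the forecaster (4) has a randomized implementation such that, on any sequence of rational affine logits and labels, with probability at least $1-\delta$,*

$$\mathrm{Reg}_T(\mathcal W_R)\le C\,n\log(n\gamma KRT),$$

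*where $C$ is an absolute constant. The sequence may be chosen adaptively. The running time and the number of oracle calls are polynomial in $n$, $K$, $T$, $\log R$, $\log(1/\delta)$ and the bit length of the logits.*

**Corollary 3.2.** *Let $R=1$ and let $K$ be fixed.*

*(a) A polynomial-time forecaster achieves regret $O(n^2)$ for every horizon.*

*(b) Let $2\le h\le n$. In time $2^{O(h)}$ times a polynomial, one can achieve regret $O(n^2\log h/h+n\log T)$. On noiseless sequences with two classes, one can achieve $O(n^2\log h/h)$ mistakes.*

**Remark 1.** The mistake bound in (b) recovers what follows from [10]. The new content is the regret bound, which allows arbitrary labels and does not deteriorate with the norm of the inputs.

**Remark 2.** One unknown factor $\alpha\in[2^{-a},2^a]$ multiplying all logits can be learned at an extra regret of $O(\log(aKT))$, for $a\ge1$. Mix the uniform forecast with one forecaster for each point of a geometric grid of ratio $1+1/T$. Rounding $\alpha$ up to the grid multiplies the loss by at most $1+1/T$, because $\sum_c\zeta_c^{1+\epsilon}\le(\sum_c\zeta_c)^{1+\epsilon}$ for positive $\zeta_c$. A comparator with loss above $T\log K$ is beaten by the uniform forecast, so the rounding costs at most $\log K$. We do not treat a full tensor of unknown scaling factors.

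### 3.2 Lower bounds for one XNOR filter

**Theorem 3.3.** *Let $\kappa$ be larger than an absolute constant, let $b,r\ge1$ be integers, and set*

$$\ell=\lceil3\log_2\kappa\rceil+3,\qquad n\ge3r\kappa\ell+1,\qquad B=2^{b+\ell+1},\qquad D=r\kappa b.$$

*Consider the model (2) with comparators $\{\pm1\}^n$. Suppose that a learner achieves one of the following:*

*(i) at most $D/4$ mistakes, or regret at most $D/4$, on noiseless sequences of length $T=D$ with inputs in $\mathcal X_B$;*

*(ii) regret at most $D/4$ on sequences of length $T=r\kappa\,4^{b+\ell}\lceil36\log n\rceil$ with inputs in $B^{-1}\mathcal X_B\subset[-1,1]^n$.*

*Then $\mathrm{LWE}(\kappa,b)$ can be solved with advantage at least $1/(2r)$, using one run of the learner and additional time polynomial in $n$, $b$ and $T$.*

**Corollary 3.4.** *Fix $\mu>0$, and consider the model (2) with comparators $\{\pm1\}^n$.*

*(a) Take inputs in $\mathcal X_B$ with $B=2^{\lceil n^\mu\rceil}$, and horizons $T\le n^2$. Put $\omega=1+\min(\mu,1)$. Regret and mistake bounds $O(n^\omega)$ are achievable in polynomial time. Under Assumption A, neither can be improved to $O(n^{\omega-\varepsilon})$ in polynomial time, for any $\varepsilon>0$.*

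*(b) Take inputs in $[-1,1]^n$ and horizons $T\le n^{1+\mu}$. Regret $O(n\log n)$ is achievable in polynomial time. Under Assumption B, there is $c>0$ such that no polynomial-time learner achieves regret $c\,n\log n/\log\log n$ for all large $n$.*

*(c) The two bounds in (b) also hold, for regret and for mistakes, with inputs in $\mathcal X_{2\lceil n^\mu\rceil}$ and horizons $T\le n^2$.*

Part (c) concerns a plain binary convolution followed by a sum, with no scaling factors at all.

The same reduction applies to optimization. A *separation oracle* for a convex function with unique minimizer $\mathbf w$ receives a point $z$. It either reports that $z=\mathbf w$, or returns a vector $a\neq0$ with $\langle a,\mathbf w\rangle\ge\langle a,z\rangle$.

**Corollary 3.5.** *Under Assumption A, for every $\varepsilon>0$, no polynomial-time algorithm using $O(n^{2-\varepsilon})$ separation calls finds, with probability $2/3$, the minimizer of every convex function whose minimizer is unique and lies in $\{\pm1\}^n$. This holds even if the oracle returns integer vectors with $O(n)$ bits per entry.*

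**Remark 3.** On the hard sequences of Theorem 3.3(i), an efficient learner errs in a constant fraction of the rounds, and $T$ can be as large as $n^{2-\varepsilon}$. So Assumption A also excludes bounds of order $\sqrt{nT}$ on the number of mistakes. It excludes sparsity regret bounds as well. For ternary filters with $k$ nonzero weights among $n=k^{O(1)}$, a sparsity prior gives regret $O(k\log n)$. Corollary 3.4(a), applied to the first $k$ coordinates, rules out $O(k^{2-\varepsilon})$ in polynomial time.

**Remark 4.** With $r=1$, a learner that makes $M$ mistakes in time $2^h$ gives an attack on LWE with $\kappa\asymp n/\log n$ and $b\asymp M/\kappa$. The best known attacks take time $\exp\tilde\Omega(\kappa/b)$. If they are optimal, then $hM=\tilde\Omega(n^2)$, and the whole trade-off in Corollary 3.2(b) is tight up to logarithmic factors.

**Remark 5.** The gap is specific to online learning. On independent noiseless examples, linear programming learns the same class to constant accuracy from $O(n)$ examples, at any precision.

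## 4 Proofs

### 4.1 Proof of the upper bounds

#### 4.1.1 Proof of Theorem 3.1

We first show that a log-concave function that is not thin in any integer direction cannot put much mass on a smaller flat. This is a functional version of the slicing argument of [10]. What matters is that the exponent is the codimension, and not the dimension.

**Lemma 4.1.** *Let $f:\mathbb R^k\to(0,1]$ be log-concave and integrable, and let $\Delta\ge1$. Suppose that $\{f\ge e^{-\Delta}\}$ contains an ellipsoid $E$ with $\|v\|_E\ge\eta>0$ for every nonzero $v\in\mathbb Z^k$. Then every flat $G\subset\mathbb R^k$ of codimension $d\ge1$ satisfies*

$$\int_Gf\le\left(\frac{2k^2\Delta}{\eta}\right)^d\int_{\mathbb R^k}f.$$

*Proof.* After an affine change of coordinates preserving $\mathbb Z^k$, we may assume that $G=\{z_1=\dots=z_d=0\}$. Let $\Pi$ be the projection onto the first $d$ coordinates, and let $E'$ be $\Pi E$ recentred at the origin.

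The support function of $E'$ is at least $\eta$ on $\mathbb Z^d\setminus\{0\}$. Hence the scaled polar $\eta E'^\circ$ has no nonzero integer point in its interior. Minkowski's theorem gives $\eta^d\operatorname{vol}E'^\circ\le2^d$. The product $\operatorname{vol}E'\cdot\operatorname{vol}E'^\circ$ is the squared volume of the unit ball, which is at least $(4/d)^d$. Therefore

$$\operatorname{vol}_d(\Pi E)\ge(2\eta/d)^d.$$

Let $M=f(z^*)$ be the maximum of $f$, and put $\mathcal K_\lambda=\{f\ge\lambda\}$. On the set $(1-1/\Delta)z^*+E/\Delta$, log-concavity gives $f\ge M^{1-1/\Delta}e^{-1}\ge M/e$. So for $0<\lambda\le M/e$,

$$\operatorname{vol}_d(\Pi\mathcal K_\lambda)\ge\left(\frac{2\eta}{d\Delta}\right)^d.$$

The Rogers–Shephard inequality [28] states that every convex body $\mathcal K\subset\mathbb R^k$ satisfies $\operatorname{vol}_{k-d}(\mathcal K\cap G)\operatorname{vol}_d(\Pi\mathcal K)\le\binom kd\operatorname{vol}_k\mathcal K$. For these $\lambda$ we obtain

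$$\operatorname{vol}_{k-d}(\mathcal K_\lambda\cap G)\le\left(\frac{k^2\Delta}{2\eta}\right)^d\operatorname{vol}_k\mathcal K_\lambda .$$

The left side is nonincreasing in $\lambda$, so

$$\int_Gf=\int_0^M\operatorname{vol}_{k-d}(\mathcal K_\lambda\cap G)\,d\lambda\le e\int_0^{M/e}\operatorname{vol}_{k-d}(\mathcal K_\lambda\cap G)\,d\lambda\le e\left(\frac{k^2\Delta}{2\eta}\right)^d\int_{\mathbb R^k} f.$$

Since $e\le4^d$, the lemma follows. □

We next analyse one copy of Algorithm 1, assuming that each step is carried out as specified. Say that $\mathbf w\in\mathcal W_R$ is *alive at time $t$* if

$$\prod_{i\le t'}p_i(y_i\mid\mathbf w)\ge P_{t'}/T\qquad\text{for all }t'\le t.$$

**Lemma 4.2.** *If $\mathbf w$ is alive at time $t$, then $\prod_{i\le t}p_i(y_i\mid\mathbf w)\le e^\rho P_t$, where $\rho=O(n\log(n\gamma KRT))$.*

*Proof.* Let $F_t$ be the flat at the end of round $t$, and put $J_t=\int_{F_t}f_t$.

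*An alive point stays in the flat.* Since $\|\mathbf w\|^2\le nR^2$, we have $f_{t'}(\mathbf w)\ge\theta_{t'}$ for every $t'\le t$. So as long as $\mathbf w\in F$, step 3 does not halt, and the ellipsoid of step 4 contains $\mathbf w$. Let $z\in\mathbb Z^k$ be the coordinates of $\mathbf w$. If $\|v\|_E<1/2$, the integer $\langle v,z\rangle$ is at distance less than $1/2$ from $\langle v,c\rangle$, so it equals $j$. The new set is a flat because $v$ is primitive. By induction, the copy has not halted by time $t$, and $\mathbf w\in F_t$.

*Smaller flats have controlled mass.* Put

$$\Delta=n+2+(T+1)\log(2KT),\qquad\eta=\frac1{4n^2\gamma},\qquad\Gamma=\frac{2n^2\Delta}\eta.$$

By (3), $P_i\ge(2KT)^{-T}$, so $\theta_ie^{-2}\ge e^{-\Delta}$. Suppose that round $i$ ends with $\dim F_i\ge1$. Then the oracle returned a vector of half-width at least $1/2$, so every nonzero integer vector has half-width at least $1/(2\gamma)$ on $E$. On the shrunken ellipsoid, which lies in $\{f_i\ge e^{-\Delta}\}$, all these half-widths are at least $\eta$. Lemma 4.1 gives

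$$\int_Gf_i\le\Gamma^{\dim F_i-\dim G}J_i\qquad\text{for every flat }G\subset F_i.\tag{5}$$

This is trivial when $G=F_i$. It also holds for $i=0$, since $\{f_0\ge e^{-\Delta}\}$ contains the unit ball.

*The potential.* If $F_i=F_{i-1}$, the first bound in (3) gives

$$J_i\le e^{4/T}g_i(y_i)J_{i-1}.$$

Suppose instead that the dimension drops by $d\ge1$ during round $i$. We use $f_i\le f_{i-1}$, then (5) at time $i-1$, then the second bound in (3):

$$J_i\le\int_{F_i}f_{i-1}\le\Gamma^dJ_{i-1}\le(2KT\Gamma)^dg_i(y_i)J_{i-1}.$$

Since $J_0=(\pi R^2)^{n/2}$, multiplying these inequalities gives

$$J_t\le e^4(2KT\Gamma)^{n-\dim F_t}(\pi R^2)^{n/2}P_t.$$

Finally, (5) with $G=\{\mathbf w\}$ yields

$$\prod_{i\le t}p_i(y_i\mid\mathbf w)\le e^nf_t(\mathbf w)\le e^{n+4}(2KT\Gamma)^n(\pi R^2)^{n/2}P_t.$$

As $\Gamma$ is polynomial in $n,\gamma,K,T$, this proves the lemma. □

**Restarts.** A comparator that ceases to be alive has lost enough to pay for a restart. To make this precise, let $S_t=\frac1T\sum_{\tau<t}Z_\tau P^\tau_{t-1}$. By (4), $\hat p_t(y_t)=Z_t/S_t$. Moreover $S_1=1/T$, and $S_t=(1+1/T)Z_{t-1}$ for $t\ge2$. Hence

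$$\prod_{t\le T}\hat p_t(y_t)\ge Z_T/e,\qquad\text{and}\qquad Z_t\ge Z_\tau P_t^\tau/T\quad\text{for }\tau<t.\tag{6}$$

Fix $\mathbf w\in\mathcal W_R$, and write $\Lambda(\tau,t)=\prod_{\tau<i\le t}p_i(y_i\mid\mathbf w)$. Put $\tau_0=0$. Let $\tau_{j+1}$ be the first time at which $\mathbf w$ is not alive for copy $\tau_j$, if there is one. At that time $\Lambda(\tau_j,\tau_{j+1})<P^{\tau_j}_{\tau_{j+1}}/T$, so (6) gives

$$Z_{\tau_{j+1}}\ge Z_{\tau_j}\Lambda(\tau_j,\tau_{j+1}).$$

Let $\tau$ be the last of the times $\tau_j$. Then $Z_\tau\ge\Lambda(0,\tau)$. If $\tau<T$, the point $\mathbf w$ is alive for copy $\tau$ at time $T$. Lemma 4.2 and (6) then give $Z_T\ge Z_\tau e^{-\rho}\Lambda(\tau,T)/T$. In both cases $Z_T\ge e^{-\rho}\Lambda(0,T)/T$. The regret is therefore at most $\rho+\log T+1$.

**Implementation.** We use three standard polynomial-time routines.

- The ellipsoid method minimizes a convex function over a well-bounded convex body to any additive accuracy [9, Section 4.3].
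- Given a well-bounded convex body in $\mathbb R^k$ with a weak separation oracle, one can compute an enclosing ellipsoid that lies inside the body when shrunk by $\sqrt k(k+1)$ [9, Section 4.6].
- After such a rounding of a level set near the maximum, a log-concave function can be integrated within a factor $e^{\pm\epsilon}$, with failure probability $\delta'$, in time polynomial in $k$, $1/\epsilon$ and $\log(1/\delta')$ [30].

Here well-bounded means that the body contains a ball and is contained in a ball, both with radii of polynomial bit length.

Below, "poly" denotes a polynomial in the parameters of the theorem. Each function $f$ that we handle has $-\log f$ convex and at least $\|\mathbf w\|^2/R^2$. Its value and gradient can be computed to any precision, and the gradient has norm at most $2^{\mathrm{poly}}(1+\|\mathbf w\|)$. Its level sets on $F$, at any level at most $e^{-1}\max_Ff$ that we use, are therefore well-bounded. So the first two routines implement steps 3 and 4, provided that $F$ has a description of polynomial length.

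This last condition persists. The level set in step 4 lies in the ball of radius $R\sqrt\Delta$. It contains a Euclidean ball of $F$ of radius $2^{-\mathrm{poly}}$, where this polynomial does not depend on $F$. A form $v$ with $\|v\|_E<1/2$ thus has Euclidean norm at most $2^{\mathrm{poly}}$ on the direction of $F$. Passing to the new flat multiplies the covolume of the lattice by this norm. There are at most $n$ such steps, so all covolumes lie between $1$ and $2^{\mathrm{poly}}$. In particular the norm of $v$ is also at least $2^{-\mathrm{poly}}$, and the new flat passes within $2^{\mathrm{poly}}$ of the origin. An LLL-reduced basis of its lattice, with a base point reduced modulo that basis, has polynomial bit length.

For step 1, estimate the $K$ numerators in (3) within factors $e^{\pm1/T}$, working with their logarithms, and normalize. Mix the result with the uniform vector, giving the latter weight $1/T$. Round to a probability vector with a fixed common denominator, with error at most $1/(2KT)$ per coordinate. Since $1-1/T\ge e^{-2/T}$, the result satisfies (3). The numbers $P_t^\tau$ and $Z_t$ are then rationals of polynomial length.

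There are at most $KT^2$ integrations. We give each failure probability $\delta/(KT^2)$, conditionally on the past. When all of them succeed, the regret analysis above is deterministic. This proves Theorem 3.1. □

#### 4.1.2 Proof of Corollary 3.2

For (a), use LLL if $T<2^n$. The bound of Theorem 3.1 is then $O(n^2)$. If $T\ge2^n$, the uniform mixture over the $3^n$ comparators is computable in time polynomial in $T$, and has regret $O(n)$. The regret bound in (b) follows by using block reduction as the oracle.

For the mistake bound, let $M\geq 2$ be an integer. Scale each input to an integer vector $x$, and take as logit difference

$$\lceil\log M\rceil\,(2\langle\mathbf w,x\rangle+1).$$

The true filter then loses at most $1/M$ per round. Run the forecaster with horizon $M$ and guess its more probable label. Update it only after mistakes, and take the union bound on integration failures over all $T$ rounds.

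Every update costs the forecaster at least $\log2$. If $M$ mistakes occur, then $M\log2\le1+Cn\log(2n\gamma M)$. This is false for $M=\lceil C'n\log(n\gamma)\rceil$ with $C'$ a large constant. Substituting $\gamma=h^{O(n/h)}$ completes the proof. □

### 4.2 Proof of the lower bounds

#### 4.2.1 Proof of Theorem 3.3

Take $r$ instances $(A^{(i)},u^{(i)})$ of $\mathrm{LWE}(\kappa,b)$, and concatenate their right-hand sides into $u\in\{0,\dots,q-1\}^{r\kappa}$. We will distinguish $r$ independent planted instances from $r$ independent null instances with advantage $1/2$. The usual hybrid argument, with a uniformly chosen position for the challenge, then gives advantage $1/(2r)$ on one instance.

A filter computes over the integers and not modulo $q$. Revealing the quotients by $q$ could leak the secret, so we store them among the unknown weights.

**Lemma 4.3.** *From the matrices $A^{(i)}$ alone, one can compute in polynomial time a matrix $X\in\mathbb Z^{r\kappa\times n}$ with entries at most $2^{b+\ell-1}$ in absolute value, with the following property. If all the instances are planted, there is $\mathbf w\in\{\pm1\}^n$ with $w_1=1$ and $X\mathbf w=2u$.*

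*Proof.* For one planted instance, write

$$u_j=\sum_iA_{ji}s_i+\xi_j-q\,o_j,\qquad o_j\in\mathbb Z.$$

Then $|o_j|\le\kappa^3+\kappa^2+1\le2\kappa^3$. Every odd integer of absolute value below $2^\ell$ is a signed sum of $1,2,\dots,2^{\ell-1}$, and $2^\ell\ge8\kappa^3$. So each of the $3\kappa$ integers $\zeta$ among the $s_i$, $\xi_j$ and $o_j$ can be written as

$$2\zeta=1+\sum_{l=0}^{\ell-1}2^lw_{\zeta,l},\qquad w_{\zeta,l}\in\{\pm1\}.$$

Substituting expresses $2u_j$ as a linear form in these $3\kappa\ell$ signs and in the constant $w_1=1$. The coefficients depend only on $A$. Those of the signs are at most $2^{\ell-1}q$ in absolute value. That of $w_1$ is $\sum_iA_{ji}+1-q$, which is at most $\kappa q$ in absolute value. Use separate signs for the $r$ instances, and fill the remaining columns with zeros. □

Let $X_j$ denote the rows of $X$, and let $\mathbf e_1$ be the first basis vector. In the null case, $u$ is uniform and independent of $X$. We stop the learner if it exceeds its time bound, and use arbitrary predictions from then on.

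**Case (i).** For each $j$, we present the $b$ bits of $u_j$, starting from the most significant one. For the bit of value $2^i$, let $\vartheta$ be $2^i$ plus the contribution of the bits of $u_j$ already presented. Give the learner the input

$$x=2\big(X_j-(2\vartheta-1)\mathbf e_1\big)\in\mathcal X_B.$$

The label is $+1$ if $u_j\ge\vartheta$, that is, if the bit is $1$, and it is $-1$ otherwise. There are $D$ rounds, and the whole sequence is fixed before the learner runs.

In the planted case, $\langle\mathbf w,x\rangle=4(u_j-\vartheta)+2$. Hence the sequence is noiseless, with $y\langle\mathbf w,x\rangle\ge2$. The filter $\mathbf w$ has loss at most $D\log(1+e^{-2})<0.13D$. So with probability at least $2/3$, the learner makes at most $D/4$ mistakes, or has total loss at most $0.38D$, according to which guarantee it has.

In the null case, each input is a function of $X$ and of the earlier labels. The current label is a fair coin independent of these. The number of mistakes is therefore binomial with parameters $D$ and $1/2$, and it is at most $D/4$ with probability at most $e^{-D/8}$.

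For the loss, fix $X$ and the learner's random bits. The product $Q(y)=\prod_t\hat p_t(y_t)$ is then a probability distribution on $\{\pm1\}^D$. At most $e^{D/2}$ label sequences have $Q(y)\ge e^{-D/2}$. So the total loss is at most $D/2$ with probability at most $e^{D/2}2^{-D}$.

Comparing the number of mistakes with $D/4$, or the total loss with $0.45D$, thus distinguishes the two cases with advantage at least $1/2$ for large $\kappa$.

**Case (ii).** Put $\nu=4^{b+\ell}\lceil36\log n\rceil$. For each $j$, present the input $2X_j/B$ exactly $\nu$ times. Draw the labels independently, equal to $+1$ with probability

$$\frac1{1+e^{-a_j}},\qquad a_j=\frac{4u_j}B\in[0,1].$$

Let $P_u$ be the law of the label sequence $y$, and define $Q$ as above. We declare the instances planted if

$$\log P_u(y)-\log Q(y)\le D/2.\tag{7}$$

The labels can be sampled with total variation error $o(1)$, and the left side of (7) can be computed within $\pm1$, in polynomial time.

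In the planted case, $a_j=\langle\mathbf w,2X_j/B\rangle$. So $P_u(y)$ is exactly the likelihood of $\mathbf w$, and the left side of (7) is at most the regret. We accept with probability at least $2/3-o(1)$.

In the null case, we use that the labels nearly determine $u$. The logistic function has derivative at least $1/6$ on $[0,1]$. Distinct values of $u_j$ therefore give probabilities that differ by at least $2^{-b-\ell}/3$. Let $\hat u_j(y)$ be the value whose probability is nearest to the empirical frequency. By Hoeffding's inequality,

$$\mathbb P(\hat u_j\ne u_j)\le2\exp\!\big(-\nu\,4^{-b-\ell}/18\big)\le2n^{-2}.$$

Since $r\kappa\le n$, we have $\hat u=u$ except with probability $2/n$.

Fix $X$ and the learner's random bits, so that $Q$ is a probability distribution that does not depend on $u$. Acceptance implies $P_u(y)\le e^{D/2+1}Q(y)$. As $u$ is uniform on $2^D$ values,

$$\mathbb P(\text{accept and }\hat u=u)\le2^{-D}\sum_u\ \sum_{y:\,\hat u(y)=u}e^{D/2+1}Q(y)=2^{-D}e^{D/2+1}.$$

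The advantage is again at least $1/2$ for large $\kappa$. □

#### 4.2.2 Proof of Corollaries 3.4 and 3.5

**Upper bounds in Corollary 3.4.** For $\mu\ge1$, part (a) follows from Corollary 3.2. All other cases follow from the polynomial-time regret bound $O(n\log(nBT))$ of [8], with $B=1$ in part (b). The conversion of Section 4.1.2 turns this bound into $O(n\log(nB))$ mistakes.

**Lower bound in (a).** Choose $\mu'>0$ with $\omega-1-\varepsilon<\mu'<\omega-1$. Apply Theorem 3.3(i) with

$$r=1,\qquad b=\lfloor\kappa^{\mu'}\rfloor,\qquad n=3\kappa\ell+1.$$

For large $\kappa$, we have $b+\ell+1\le n^\mu$ and $D\le n^2$. Moreover $D=n^{1+\mu'-o(1)}$, so $D/4$ eventually exceeds any bound $O(n^{\omega-\varepsilon})$. A polynomial-time learner achieving such a bound would contradict Assumption A.

**Lower bounds in (b) and (c).** Let $\varepsilon$ be as in Assumption B, and take

$$\kappa=\lceil(\log n)^{2/\varepsilon}\rceil,\qquad b=\Big\lfloor\frac\mu4\log_2n\Big\rfloor,\qquad r=\Big\lfloor\frac{n-1}{3\kappa\ell}\Big\rfloor.$$

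Then $\ell=O(\log\log n)$, and for large $n$,

$$D\ge\frac{nb}{4\ell}=\Omega\!\left(\frac{n\log n}{\log\log n}\right).$$

The horizon in Theorem 3.3(ii) is at most $n^{1+\mu/2}(\log n)^{O(1)}\le n^{1+\mu}$. In Theorem 3.3(i), the horizon is at most $n^2$ and $B\le n^\mu$. A polynomial-time learner achieving $D/4$ thus solves $\mathrm{LWE}(\kappa,b)$ in time $n^{O(1)}$ with advantage at least $1/(2n)$. Since $\kappa^\varepsilon\ge\log^2n$ and $2\log_2\kappa\le b\le\kappa^\varepsilon$, this contradicts Assumption B.

**Corollary 3.5.** Fix a planted sequence $(x_t,y_t)$ from case (i), with the parameters used in (a) for $\mu=1$, and let $\mathbf w$ be its filter. Consider the convex function $z\mapsto\|z-\mathbf w\|$ with the following oracle. On a query $z$, it returns $y_tx_t$ for the first $t$ such that $y_t\langle z,x_t\rangle\le0$. This answer is valid because $y_t\langle\mathbf w,x_t\rangle>0$. If there is no such $t$, the oracle reports that $z=\mathbf w$ when this is so, and otherwise returns a signed coordinate vector pointing from $z$ towards $\mathbf w$.

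An online learner can simulate a minimization algorithm against this oracle. Given a query $z$, it first looks for the required $t$ among the past examples. If there is none, it predicts $\operatorname{sign}\langle z,x_t\rangle$ until such a $t$ appears, and then answers the query. If no such $t$ ever appears, it makes no further mistake. If the algorithm terminates, the learner predicts with its output.

Each query causes at most one mistake, and a correct output causes none. An algorithm using $O(n^{2-\varepsilon})$ calls therefore gives a polynomial-time learner with $O(n^{2-\varepsilon})$ mistakes on the planted sequences. These are the only sequences on which the proof of Theorem 3.3(i) uses the learner's guarantee, so Assumption A is contradicted. □
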